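# Budgeted decisions under severe uncertainty: exact consistency and its price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budgeted decision rule recommends at most $k$ acts. Nakharutai, Destercke and Troffaes proved that their minimax regret rule always recommends a maximal act. We show that for $k\ge2$ it recommends two maximal acts whenever two exist, that one of them is E-admissible, and that its output is closed upwards under dominance. We then characterise exactly how its output can be placed with respect to dominance and E-admissibility. Finally, we give strongly consistent rules for every budget. On $m$ states, restricting to $k+j-1$ E-admissible acts multiplies the guarantee on setwise regret by exactly $m/j$ in the worst case, for $1\le j<m$.

**Keywords:** Imprecise probabilities · Decision · Regret · Maximality · E-admissibility.

## 1 Introduction

When uncertainty is described by a set of probabilities, the usual extensions of expected utility, such as maximality and E-admissibility [4,8], may leave more acts than a decision maker can examine. Nakharutai, Destercke and Troffaes [6] therefore proposed a rule that selects at most $k$ acts by minimising a regret, and gave an efficient algorithm for it. Their main result [6, Theorem 2] says that at least one selected act is maximal. Their journal paper [7] retains this guarantee for the minimax rule and adds a maximin variant. The guarantee makes the whole selection maximal only when $k=1$, although the experiments of [6] found no exception for $k=2$.

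Our first aim is to determine the consistency of this rule completely. We prove that it is strongly consistent with maximality exactly when $k\le2$, and weakly consistent with the more demanding criterion of E-admissibility exactly when $k\ge2$. These facts come from a structure theorem and its converse. The converse shows that nothing further can be guaranteed in terms of dominance and E-admissibility.

Our second aim is to obtain strong consistency for every budget and to find its cost. We measure this cost by the setwise regret used in preference elicitation [9]. For maximality there is no cost, even if we require all selected acts but one to be E-admissible. Making the last act E-admissible as well does have a cost, and we find the exact trade-off between that cost and the budget. The two ends of this trade-off have antecedents in robust optimisation [1] and polytope approximation [3,5], which we indicate below.

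Section 2 fixes the notation. Section 3 contains the structure theorem and its converse, and Section 4 the strongly consistent rules with their matching lower bounds. Section 5 concludes.

## 2 Preliminaries and definitions

Let $\mathcal X$ be a set of $m$ states, and let $\mathcal P$ be a credal set, that is, a non-empty closed convex set of probability mass functions on $\mathcal X$. We write $q:=1+\dim\mathcal P$, so that $q\le m$. The credal set is *vacuous* if it contains all mass functions.

An act is a real function on $\mathcal X$, and $A$ denotes a set of $n\ge1$ acts. The regret of holding $a$ instead of $b$ is
$$e(a,b):=\overline{\mathbb E}(b-a)=\max_{p\in\mathcal P}\mathbb E_p(b-a).$$
It satisfies $e(a,a)=0$ and
$$e(a,b)\le e(a,c)+e(c,b).\tag{1}$$
We say that $a$ *dominates* $b$, and write $a\succ b$, if $e(a,b)<0$. This is a strict partial order. A set $S\subseteq A$ is *upward closed* if it contains every act of $A$ that dominates one of its members.

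Put $h(p):=\max_{a\in A}\mathbb E_p(a)$. The *maximal* and the *E-admissible* acts are, respectively,
$$D_M(A):=\{a\in A: \text{no } b\in A \text{ dominates } a\},$$
$$D_E(A):=\{a\in A:\mathbb E_p(a)=h(p)\text{ for some }p\in\mathcal P\}.$$
We have $\emptyset\ne D_E(A)\subseteq D_M(A)$. An act is not E-admissible if some convex combination of acts of $A$ exceeds it in every state.

**Definition 1 ([6]).** A decision rule $D'$ assigns to each $A$ a non-empty subset $D'(A)$. It is *$k$-budgeted* if $|D'(A)|\le k$ for all $A$. It is *strongly consistent* with a rule $D$ if $D'(A)\subseteq D(A)$ for all $A$, and *weakly consistent* with $D$ if $D'(A)\cap D(A)\neq\emptyset$ for all $A$.

When no credal set is specified, consistency is required for every $\mathcal X$ and $\mathcal P$.

## 3 The minimax regret budgeted decision rule

### 3.1 Definition

The criterion of [6] and its optimal value are
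$$mML(S,A):=\min_{a\in S}\max_{b\in A\setminus S}e(a,b),\qquad v_k:=\min_{\emptyset\ne S\subseteq A,\ |S|\le k}mML(S,A).$$
If $n\le k$, we set $S_k^*(A):=A$ and $v_k:=-\infty$.

Otherwise, let $M_k(a)$ be the $k$th largest of the $n-1$ numbers $e(a,b)$, $b\ne a$. If $a\in S$ and $|S|\le k$, then $\max_{b\in A\setminus S}e(a,b)\ge M_k(a)$. Equality holds when the other members of $S$ account for the $k-1$ largest numbers. Hence
$$v_k=\min_{a\in A}M_k(a).\tag{2}$$
The algorithm of [6] picks a minimiser $c$ of $M_k$, lists the other acts so that
$$e(c,b_1)\ge e(c,b_2)\ge\dots\ge e(c,b_{n-1}),\tag{3}$$
and returns
$$S_k^*(A):=\{c,b_1,\dots,b_{k-1}\},\qquad\text{with } v_k=e(c,b_k).\tag{4}$$
We call $c$ the *centre* and $b_1,\dots,b_{k-1}$ the *challengers*. Ties in (2) and (3) may be broken in any way. Minimisers of $mML$ that are not of the form (4) are treated in Remark 1. The rule $D^k_{mML}$ returns $D_M(A)$ if $v_k<0$, and $S_k^*(A)$ otherwise.

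We first record what the sign of $v_k$ means. Part (b) is [6, Corollary 1].

**Lemma 1.**

(a) *$v_k\ge0$ if and only if every act fails to dominate at least $k$ of the other acts.*

(b) *If $v_k<0$, then $D_M(A)\subseteq S_k^*(A)$.*

(c) *If $v_k\ge0$, then $|D_E(A)|\ge2$.*

*Proof.* All claims are trivial if $n\le k$, so let $n>k$. Part (a) follows from (2). If $v_k<0$, the centre dominates every act outside $S_k^*(A)$, which gives (b). If only one act is E-admissible, it is the unique maximiser of $\mathbb E_p$ for every $p$ in the compact set $\mathcal P$. It then dominates all other acts, so $v_k<0$ by (a). ∎

The next lemma is the content of [6, Theorem 2]. We include a short proof.

**Lemma 2.** *If $v_k\ge0$, then every minimiser $c$ of $M_k$ is maximal.*

*Proof.* Suppose that $a\succ c$. By (1), $e(a,b)<e(c,b)$ for all $b$. By (2), there are $k$ acts $b$ with $e(a,b)\ge v_k$. Each satisfies $e(c,b)>v_k\ge0$, and so differs from $c$. Thus $M_k(c)>v_k$, a contradiction. ∎

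### 3.2 Example

*Example 1.* Take the vacuous credal set on two states and the acts of Table 1.

| $a$ | rewards | $e(a,a_1)$ | $e(a,a_2)$ | $e(a,a_3)$ | $e(a,a_4)$ | $e(a,a_5)$ |
|---|---|---|---|---|---|---|
| $a_1$ | $(0,0)$ | – | 9 | 8 | 3 | 2 |
| $a_2$ | $(9,-5)$ | 5 | – | −1 | 8 | 7 |
| $a_3$ | $(8,-6)$ | 6 | 1 | – | 9 | 8 |
| $a_4$ | $(-4,3)$ | 4 | 13 | 12 | – | −1 |
| $a_5$ | $(-5,2)$ | 5 | 14 | 13 | 1 | – |

**Table 1.** Acts and regrets in Example 1.

Here $D_M(A)=\{a_1,a_2,a_4\}$. Since $\frac13a_2+\frac23a_4=(\frac13,\frac13)$, we have $D_E(A)=\{a_2,a_4\}$. From the table,

- $S_2^*(A)=\{a_2,a_4\}$, with centre $a_2$ and $v_2=7$;
- $S_3^*(A)=\{a_1,a_2,a_3\}$, with centre $a_1$ and $v_3=3$.

In both cases the first challenger is E-admissible. The set $S_3^*(A)$ contains the dominated act $a_3$, but it also contains the act that dominates it.

### 3.3 Consistency of $S_k^*$ and $D^k_{mML}$

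Both features of the example hold in general. The argument extends to all challengers an observation familiar in regret-based elicitation [2]: the strongest adversary of an act is optimal in the scenario where the regret is attained.

**Theorem 1.** *Let $k\ge2$ and $v_k\ge0$. Then:*

(i) *for each $i\le k-1$ there is a $p^i\in\mathcal P$ under which only $b_1,\dots,b_{i-1}$ can have a larger expectation than $b_i$; in particular, $b_1$ is E-admissible;*

(ii) *$S_k^*(A)$ is upward closed;*

(iii) *the centre is incomparable under $\succ$ with every challenger.*

*Proof.* Choose $p^i$ with $\mathbb E_{p^i}(b_i-c)=e(c,b_i)$. If $a\in A$ and $\mathbb E_{p^i}(a)>\mathbb E_{p^i}(b_i)$, then
$$e(c,a)\ge\mathbb E_{p^i}(a-c)>e(c,b_i)\ge v_k\ge0.$$
So $a\ne c$, and $a$ precedes $b_i$ in (3). This proves (i).

By (i), an act that dominates a challenger is an earlier challenger. By Lemma 2, no act dominates $c$. This proves (ii). Finally, $e(c,b_i)\ge0$ shows that $c$ dominates no challenger, which gives (iii). ∎

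**Corollary 1.** *For every $k\ge2$ and every $A$, both $S_k^*(A)$ and $D^k_{mML}(A)$ contain at least $\min\{2,|D_M(A)|\}$ maximal acts and at least one E-admissible act. In particular, $D^2_{mML}$ is strongly consistent with $D_M$.*

*Proof.* If $v_k<0$, use Lemma 1(b) and the definition of $D^k_{mML}$. Otherwise $c$ is maximal and $b_1\neq c$ is E-admissible. ∎

This explains the rate of 100% reported for $k=2$ in [6, Table 7].

*Remark 1.* If $0\le v_k<v_1$, then *every* minimiser $T$ of $mML$ of size at most $k$ contains two maximal acts, one of them E-admissible. Indeed, an act $c$ attaining the minimum in $mML(T,A)$ has $M_k(c)\le v_k$, so it is a possible centre. Its first challenger satisfies $e(c,b_1)\ge v_1>v_k$, and hence lies in $T$.

When $v_k=v_1$, the form (4) matters. For the vacuous credal set and the acts $(0,0)$, $(1,-1)$, $(-1,1)$, $(-2,-2)$, we have $v_1=v_2=1$. The set $\{(0,0),(-2,-2)\}$ is a minimiser with a single maximal act, but the algorithm never returns it.

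### 3.4 On the sharpness of Theorem 1

Let $\rhd$ be a strict partial order on a finite set $I$, and let $E,S\subseteq I$ with $|S|=k$. We call $(\rhd,E,S)$ *realisable* if there are a finite state space, a credal set and a set of distinct acts $A=\{a_i:i\in I\}$ with $v_k\ge0$ such that, identifying $a_i$ with $i$, the dominance order is $\rhd$, $D_E(A)=E$, and $S$ is of the form (4).

**Theorem 2.** *Let $k\ge2$. Then $(\rhd,E,S)$ is realisable if and only if:*

(C1) *every element of $I$ fails to be above at least $k$ other elements, and $E$ consists of at least two elements, all maximal;*

(C2) *$S$ is upward closed;*

(C3) *there are distinct $b,c\in S$ such that $b\in E$ and $c$ is incomparable with every other element of $S$.*

*In that case, for every $L\ge3$ there is a realisation with a vacuous credal set in which $0<mML(S,A)<2$, while $mML(T,A)>L-1$ for every other non-empty $T$ of size at most $k$.*

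*Proof.* Necessity follows from Lemma 1 and Theorem 1.

For sufficiency, note that $c$ is maximal by (C2) and (C3). Let $n:=|I|$ and $F:=E\setminus\{b\}$, which is non-empty. Choose $\delta\in(0,1)$ with
$$\frac{1-\delta}{n}-\delta L>\frac1{2n},\tag{5}$$
and put $H:=(L+1)/\delta$. Write $i\unrhd j$ for "$i\rhd j$ or $i=j$", and $[\cdot]$ for the indicator of a statement.

Take the vacuous credal set on states $x_t$ ($t\in I$) and $y_t$ ($t\in F$), and define
$$u_i(x_t):=\begin{cases}H&\text{if } i=b,\\ L&\text{if } i\ne b\text{ and } i\unrhd t,\\ L-1&\text{if } i=c,\ t\notin S\text{ and not } c\unrhd t,\\ 0&\text{otherwise,}\end{cases}\qquad u_i(y_t):=[i=t]-L\,[b\unrhd i].$$
Let $a_i:=u_i+r_i$, where $r_i:=|\{j:i\rhd j\}|/(2n^2)$. Then $0\le r_i<1/(2n)$, and $r_i>r_j$ whenever $i\rhd j$.

*Dominance.* Suppose that $i\rhd j$. Then $j$ is not maximal, so $j\notin E\cup\{c\}$. By transitivity,
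$$u_j(x_t)=L[j\unrhd t]\le L[i\unrhd t]\le u_i(x_t),\qquad u_j(y_t)=-L[b\unrhd j]\le -L[b\unrhd i]\le u_i(y_t).$$
As $r_i>r_j$, we get $a_i\succ a_j$.

Now suppose that $i\unrhd j$ fails. If $i=b$, then $u_j(y_t)-u_i(y_t)\ge L$ for any $t\in F$. If $i\ne b$, consider the state $x_j$. There $u_j\ge L$ and $u_i=0$, except that $u_i=L-1$ when $i=c$ and $j\notin S$. Therefore
$$e(a_i,a_j)>\begin{cases}0&\text{if } i=c\text{ and } j\notin S,\\ L-1&\text{otherwise.}\end{cases}\tag{6}$$
So the acts are distinct and their dominance order is $\rhd$.

*E-admissibility.* The act $a_b$ is best in state $x_b$. For $t\in F$, the act $a_t$ is best in state $y_t$. Consider
$$\mu:=\delta a_b+\frac{1-\delta}{|F|}\sum_{j\in F}a_j,$$
and let $i\notin E$. In every state $x_t$, we have $\mu\ge\delta H=L+1>a_i$. Since $u_j(y_t)=[j=t]$ for $j\in F$, (5) gives $\mu>1/(2n)>a_i$ in every state $y_t$. Hence $D_E(A)=E$.

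*Regret.* Let $j\notin S$. We claim that $u_j-u_c\le1$ in every state.

- At $x_t$ with $t\in S$, we have $u_j=0$ by (C2), and $u_c\ge0$.
- At $x_t$ with $t\notin S$, we have $u_j\le L$ and $u_c\ge L-1$.
- At $y_t$, we have $u_j\le1$ and $u_c\ge0$.

Thus $mML(S,A)<2$.

Next let $|T|\le k$ and $i\in T$. By (C1), there is a $j\notin T$ for which $i\unrhd j$ fails. By (6), $\max_{j\notin T}e(a_i,a_j)$ is positive, and it exceeds $L-1$ if $i\ne c$. If $i=c$ and $T\ne S$, it also exceeds $L-1$, because we can take $j\in S\setminus T$ and use (C3) and (6). So $v_k>0$, the stated bounds hold, and $S$ is the unique minimiser. In particular, $S$ is the set (4). ∎

It follows that the counts in Corollary 1 do not grow with the budget.

**Corollary 2.** *For all $N\ge k\ge2$, there is a problem with $N+1$ E-admissible acts in which the unique minimiser of $mML$ contains exactly two maximal acts and exactly one E-admissible act. Moreover, $D^k_{mML}$ is*

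- *strongly consistent with $D_M$ if and only if $k\le2$;*
- *weakly consistent with $D_E$ if and only if $k\ge2$;*
- *strongly consistent with $D_E$ for no $k$.*

*Proof.* Let $I$ consist of a chain of $k-1$ elements with top $b$, an isolated element $c$, and $N$ further isolated elements. Let $S$ be the chain together with $c$, and let $E$ consist of $b$ and the $N$ further elements. Theorem 2 gives the first claim and the negative statements for $k\ge2$.

For $k=1$, take the vacuous credal set and the acts $(0,0)$, $(2,-1)$, $(-1,2)$. The rule returns $(0,0)$, which lies strictly below the average of the other two acts.

The positive statements follow from Lemma 2 and Corollary 1. ∎

The failure of strong consistency with $D_M$ for $k=3$ was already visible in [6, Table 7] and [7, Example 4].

## 4 Strongly consistent budgeted decision rules

### 4.1 Definition

For $k\ge3$, no $k$-budgeted rule that is strongly consistent with $D_M$ can keep $mML$ within a bounded factor of $v_k$ on all problems: let $L$ grow in the example of Corollary 2. The reason is that $mML$ charges for an omitted act even when an act dominating it has been selected.

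We therefore evaluate a selection by its *setwise regret* [9],
$$R(S,A):=\max_{p\in\mathcal P}\Big(h(p)-\max_{a\in S}\mathbb E_p(a)\Big).$$
This is the largest loss of expected utility that restricting the choice to $S$ can cause. It is bounded by $mML$, and also by the maximin criterion $MmL(S,A):=\max_{b\in A\setminus S}\min_{a\in S}e(a,b)$ of [7].

**Lemma 3.** *$R(S,A)\le\max\{0,MmL(S,A)\}\le\max\{0,mML(S,A)\}$.*

*Proof.* Fix $p$ and an act $b$ with $\mathbb E_p(b)=h(p)$. If $b\in S$, the loss at $p$ is zero. Otherwise it is $\min_{a\in S}\mathbb E_p(b-a)\le MmL(S,A)$. The second inequality is the max–min inequality. ∎

We will use two benchmarks:
$$w_k:=\max\{0,v_k\},\qquad \rho_k:=\min_{\emptyset\ne S\subseteq A,\ |S|\le k}R(S,A).$$
The first is the bound on setwise regret certified by the rule of [6]. The second is the best value attainable by any $k$-budgeted rule. By Lemma 3, $\rho_k\le w_k$.

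Define the *filtered rule* $D^k_F$ as follows. If $v_k<0$, it returns $D_E(A)$. Otherwise it returns the centre together with the first $k-1$ E-admissible acts of the list (3), or all of them if there are fewer.

**Theorem 3.** *For every $k$, the rule $D_F^k$ is $k$-budgeted and strongly consistent with $D_M$. It returns at most one act that is not E-admissible, and $R(D^k_F(A),A)\le w_k$.*

*Proof.* If $v_k<0$, then $|D_E(A)|\le k$ by Lemma 1(b), and $R(D_E(A),A)=0$.

Let $v_k\ge0$. The centre is maximal by Lemma 2, so only the regret bound needs proof. Fix $p$ and an act $b$ with $\mathbb E_p(b)=h(p)$. If $b$ is returned, the loss at $p$ is zero. Otherwise, since $b$ is E-admissible, $b=b_i$ for some $i\ge k$. The loss is then at most $\mathbb E_p(b_i-c)\le e(c,b_i)\le v_k$. ∎

To obtain strong consistency with $D_E$, we must also replace the centre. For $c\in S\subseteq A$, let
$$Q_c:=\{p\in\mathcal P:\mathbb E_p(c)\ge\mathbb E_p(a)\text{ for all }a\in S\}.$$
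These compact convex sets cover $\mathcal P$.

**Lemma 4.** *If $Q_c\neq\emptyset$, there is a probability vector $\lambda$ on $D_E(A)$ with at most $q$ non-zero entries such that $\sum_a\lambda_a\mathbb E_p(a)\ge\mathbb E_p(c)$ for all $p\in Q_c$.*

*Proof.* By the minimax theorem for bilinear functions on compact convex sets,
$$\max_\lambda\min_{p\in Q_c}\sum_a\lambda_a\mathbb E_p(a-c)=\min_{p\in Q_c}\big(h(p)-\mathbb E_p(c)\big)\ge0.$$
Let $\lambda^0$ attain the maximum, and let $p^1,\dots,p^q$ be an affine basis of the affine hull of $\mathcal P$. Maximise $\sum_a\lambda_a\mathbb E_{p^1}(a)$ over $\lambda\ge0$, subject to
$$\sum_a\lambda_a=1,\qquad\sum_a(\lambda_a-\lambda_a^0)\big(\mathbb E_{p^i}(a)-\mathbb E_{p^1}(a)\big)=0\quad(i=2,\dots,q).$$
The feasible set is compact and contains $\lambda^0$. As there are $q$ equality constraints, an optimal vertex $\lambda$ has at most $q$ non-zero entries.

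The affine function $p\mapsto\sum_a(\lambda_a-\lambda_a^0)\mathbb E_p(a)$ takes the same value at all $p^i$, so it is constant on $\mathcal P$. By optimality, this constant is non-negative. Hence $\lambda$ inherits the required inequality from $\lambda^0$. ∎

### 4.2 Example and computation

Algorithm 1 replaces each act that is not E-admissible by the heaviest components of such a mixture.

> **Algorithm 1.** E-admissible replacement
>
> **Input:** $A$, $\mathcal P$, a non-empty $S\subseteq A$, and $j\in\{1,\dots,q\}$.
>
> 1. Set $T\leftarrow S\cap D_E(A)$.
> 2. For each $c\in S\setminus D_E(A)$ with $Q_c\ne\emptyset$, compute $\lambda$ as in Lemma 4. Add to $T$ the $j$ acts of largest positive weight, or all acts of positive weight if there are fewer.
> 3. Return $T$.

**Lemma 5.** *The output $T$ is a non-empty subset of $D_E(A)$, and*
$$|T|\le|S|+(j-1)\,|S\setminus D_E(A)|,\qquad R(T,A)\le\frac qj\,R(S,A).$$

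*Proof.* Only the last inequality is not immediate. Fix $p$ and choose $c\in S$ with $p\in Q_c$, so that $h(p)-\mathbb E_p(c)\le R(S,A)$. If $c$ is E-admissible, then $c\in T$, and the loss of $T$ at $p$ is at most $R(S,A)$.

Otherwise, the acts added for $c$ have total weight at least $j/q$. Every term $h(p)-\mathbb E_p(a)$ is non-negative, so
$$\frac jq\Big(h(p)-\max_{a\in T}\mathbb E_p(a)\Big)\le\sum_a\lambda_a\big(h(p)-\mathbb E_p(a)\big)\le h(p)-\mathbb E_p(c)\le R(S,A).\qquad∎$$

Suppose that the acts are rational and that $\mathcal P$ is given by finitely many rational linear inequalities. Testing an act for E-admissibility is then a linear program. So are both steps of Lemma 4, the first after dualising the inner minimisation. Hence $D_F^k$ and Algorithm 1 run in polynomial time.

*Example 2.* In Example 1, $S_3^*(A)$ has setwise regret $3$. The filtered rule returns $\{a_1,a_2,a_4\}$, whose setwise regret is $0$.

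For $S=\{a_1\}$, we have $R(S,A)=9$, and we may use the weights $\frac13$ on $a_2$ and $\frac23$ on $a_4$. With $j=1$, Algorithm 1 returns $\{a_4\}$, with regret $13\le2\cdot9$. With $j=2$, it returns $\{a_2,a_4\}$, with regret $0$.

### 4.3 The price of strong consistency with $D_E$

**Theorem 4.** *For every $A$, every $k\ge1$ and every $j\in\{1,\dots,q\}$:*

(i) *there is a non-empty $T\subseteq D_E(A)$ with $|T|\le k+j-1$ and $R(T,A)\le\frac qj\,w_k$;*

(ii) *there is a non-empty $T\subseteq D_E(A)$ with $|T|\le jk$ and $R(T,A)\le\frac qj\,\rho_k$.*

*Proof.* For (i), apply Lemma 5 to $D^k_F(A)$ and use Theorem 3. For (ii), apply it to a set attaining $\rho_k$. ∎

For $k=j=1$, this is a version of the known approximation of minimax regret within a factor equal to the number of scenarios [1]. For $j=q$, part (ii) follows the idea, used for nested polytopes [3,5], that restricting to given vertices or facets multiplies the size by at most about the dimension. We now show that both bounds are exact for every $k$ and every $j<q$.

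**Theorem 5.** *Let $\mathcal P$ be vacuous on $m\ge2$ states, so that $q=m$. Let $k\ge1$, $1\le j<m$ and $0<\gamma<m/j$.*

(i) *There is an $A$ such that $R(T,A)>\gamma w_k$ for every non-empty $T\subseteq D_E(A)$ with $|T|\le k+j-1$.*

(ii) *There is an $A$ such that $R(T,A)>\gamma\rho_k$ for every non-empty $T\subseteq D_E(A)$ with $|T|<(j+1)k$.*

*Proof.* Write $p=(p_1,\dots,p_m)$. Every affine function of $p$ on $\mathcal P$ is the expectation of exactly one act, so we specify acts by such functions. Choose $\delta\in(0,\frac12)$ so small that
$$\theta:=\frac{1-\delta}{j}-\delta>\gamma\eta,\qquad\text{where }\eta:=\frac{1+\delta}m.$$
For $J\subseteq\{1,\dots,m\}$ with $|J|=j$, let $\pi^J$ give mass $(1-\delta)/j$ to each index in $J$, and mass $\delta/(m-j)$ to each other index. In both parts, we show that the benchmark is at most $\eta$ and that $R(T,A)\ge\theta$.

(i) Put $z:=k(p_1-1+\delta)/\delta$, and let $A$ consist of
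$$c:=-\eta,\qquad f_i:=-p_i\quad(1\le i\le m),\qquad g_t:=2tz-t^2\quad(1\le t\le k-1).$$
The average of the $f_i$ is $-1/m>c$, so $c\notin D_E(A)$. Since $e(c,f_i)=\eta$ for all $i$, the set $\{c,g_1,\dots,g_{k-1}\}$ shows that $w_k\le\eta$.

For each $t$, there is a $p$ with $z=t$. At that $p$, we have $g_t=t^2$, while every other act is at most $t^2-1$. So if $T$ omits some $g_t$, then $R(T,A)\ge1>\theta$.

Otherwise, $T$ contains at most $j$ of the $f_i$. Choose $J$ containing their indices. At $\pi^J$ we have $z\le0$, so every $g_t$ is at most $-1$. Thus every act of $T$ is at most $-(1-\delta)/j$ there, while $f_i\ge-\delta$ for $i\notin J$. Hence $R(T,A)\ge\theta$.

(ii) We cut $\mathcal P$ into $k$ simplices and place a copy of $c,f_1,\dots,f_m$ on each. Define
$$\varphi_s:=p_1-\frac sk(p_1+p_2)\quad(0\le s\le k),\qquad \ell_t:=\sum_{s=1}^{t-1}\varphi_s\quad(1\le t\le k),\qquad G:=\max_t\ell_t,$$
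and
$$\beta_{t,1}:=k\varphi_{t-1},\qquad\beta_{t,2}:=-k\varphi_t,\qquad\beta_{t,i}:=p_i\quad(3\le i\le m).$$
Note that $\sum_i\beta_{t,i}=1$. For a constant $\Lambda\ge k$ fixed below, let $A$ consist of the acts
$$c_t:=\Lambda\ell_t-\eta,\qquad f_{t,i}:=\Lambda\ell_t-\beta_{t,i}\qquad(1\le t\le k,\ 1\le i\le m).$$
The average of $f_{t,1},\dots,f_{t,m}$ exceeds $c_t$ everywhere, so no $c_t$ is E-admissible.

We claim that $-\beta_{t,i}\le k(G-\ell_t)$ on $\mathcal P$. Indeed, $-\beta_{t,1}=k(\ell_{t-1}-\ell_t)$ for $t>1$, and $-\beta_{t,2}=k(\ell_{t+1}-\ell_t)$ for $t<k$. In all remaining cases, $\beta_{t,i}\ge0$. As $\Lambda\ge k$, the claim gives $h\le\Lambda G$. Since $\max_tc_t=\Lambda G-\eta$, the set $\{c_1,\dots,c_k\}$ shows that $\rho_k\le\eta$.

For each $t$ and $J$, write $\pi=\pi^J$ and define $p^{t,J}\in\mathcal P$ by the coordinates
$$p_1=\frac{t\pi_1+(t-1)\pi_2}{k},\qquad p_2=\pi_1+\pi_2-p_1,\qquad p_i=\pi_i\quad(i\ge3).$$
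At this point, $\beta_{t,i}=\pi_i>0$ for all $i$, so $\varphi_{t-1}>0>\varphi_t$. Since $\varphi_s$ is non-increasing in $s$ and $\ell_{s+1}-\ell_s=\varphi_s$, we get $\ell_t>\ell_s$ there for all $s\ne t$. There are finitely many such points, so we can fix $\Lambda\ge k$ with
$$f_{s,i}\le\Lambda\ell_t-1\quad\text{at }p^{t,J},\qquad\text{for all } t,\ J,\ i\text{ and } s\ne t.\tag{7}$$

Now let $T\subseteq D_E(A)$ with $|T|<(j+1)k$, and write each of its members in one way as some $f_{t,i}$. Some value of $t$ occurs at most $j$ times. Choose $J$ containing the corresponding indices $i$. At $p^{t,J}$, every act of $T$ is at most $\Lambda\ell_t-(1-\delta)/j$, by (7) and the choice of $J$. At the same point, $f_{t,i}\ge\Lambda\ell_t-\delta$ for $i\notin J$. Hence $R(T,A)\ge\theta$. ∎

Theorems 4 and 5 together give the following.

**Corollary 3.** *Consider $K$-budgeted rules that are strongly consistent with $D_E$, over all problems on $m\ge2$ states. The smallest factor by which such a rule can bound its setwise regret is*

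- *$m/(K-k+1)$ relative to $w_k$, for $k\le K<k+m-1$;*
- *$m/\lfloor K/k\rfloor$ relative to $\rho_k$, for $k\le K<mk$.*

*The smallest budgets that guarantee regret at most $w_k$ and at most $\rho_k$ are $k+m-1$ and $mk$, respectively.*

In particular, the single exception allowed in Theorem 3 is necessary. Removing it without raising the budget costs a factor $m$ in the worst case, however large $k$ is.

## 5 Discussion and conclusion

The minimax regret rule of [6] is more consistent than was known. For $k\ge2$ and $v_k\ge0$, it selects an upward closed set containing a maximal centre and a different, E-admissible act. By Theorem 2, these properties and the incomparability of the centre with the challengers describe its possible outputs completely. Filtering the challengers gives strong consistency with maximality under the same bound on setwise regret, and Corollary 3 gives the exact price of strong consistency with E-admissibility.

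Some questions remain. The realisations in Theorem 2 use up to $2n-1$ states, and one could ask which configurations occur on a prescribed number of states. Our lower bounds use vacuous credal sets, so particular families of credal sets may admit smaller factors. Finally, Lemmas 3 and 5 bound the price of E-admissibility relative to the optimal maximin value of [7], but we have not determined that price for $K>k$.
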